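# A Short Proof of the Local Stability Conditions for Iterative Inversion in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the stability theorem of Cruces-Alvarez, Cichocki, and Castedo-Ribas for the averaged separation rule with two nonlinearities. As in the original proof, the mixture is instantaneous, the sources are real, independent, and zero mean, differentiation under the expectation is assumed, and stability refers to the linearized mean field. One inclusion between index sets shows that the Jacobian is block triangular, so only its diagonal blocks need to be evaluated. The chain rule then shows, without any differential equation, that the same conditions are necessary and sufficient for local exponential convergence with small step-sizes. Two examples show that the regularity assumption cannot be deleted and that necessity fails for nonexponential convergence.

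**Index Terms**—Blind source separation (BSS), equivariant algorithms, iterative inversion, local stability.

## I. INTRODUCTION

Blind source separation (BSS) seeks to undo an unknown linear mixing by exploiting the independence of the signals that were mixed. In the noiseless instantaneous model, a vector $\mathbf s$ of $N$ sources is observed as $\mathbf x=\mathbf H\mathbf s$, with $\mathbf H$ invertible. A matrix $\mathbf W$ is adapted until the outputs $\mathbf y=\mathbf W\mathbf x$ reproduce the sources. Many adaptation rules have the form

$$\mathbf W^{(n+1)}=\mathbf W^{(n)}-\mu\left(E[\mathbf f(\mathbf y)\mathbf g^T(\mathbf y)]-\mathbf I\right)\mathbf W^{(n)} \tag{1}$$

where $\mathbf y=\mathbf W^{(n)}\mathbf x$, $\mu>0$, and $\mathbf f$ and $\mathbf g$ act component-wise.

Rule (1) goes back to Cichocki *et al.* [2]. For linear $\mathbf g$ it is the natural or relative gradient algorithm, whose stability conditions were found by Amari *et al.* [3] (see also [4]). Cruces-Alvarez *et al.* [1] derived (1) as their *second iterative inversion* (II2) algorithm. Their main theorem characterizes its local stability by three inequalities, with both functions nonlinear and no symmetry imposed on the sources. Their proof passes to an ordinary differential equation (ODE), expands both nonlinearities, and evaluates every entry of the linearized mean field. The result is then seen to be block triangular.

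We obtain this structure before evaluating anything. The gain from source $j$ to output $i$ can affect the correlation of outputs $k$ and $l$ at first order only if $\{i,j\}\subseteq\{k,l\}$. After this observation, it remains to write down one scalar and one $2\times2$ matrix. No result of [1] and no stability theorem is invoked.

Section II fixes the notions of stability. Section III states the theorem and two consequences, and Section IV examines the limits of the statement. Section V compares the proof with earlier ones, and Section VI concludes. The Appendix contains the whole proof.

## II. THE ITERATIVE INVERSION RECURSION

Let $\mathbf G=\mathbf W\mathbf H$ and

$$\mathbf R(\mathbf G)=E[\mathbf f(\mathbf G\mathbf s)\,\mathbf g^T(\mathbf G\mathbf s)]. \tag{2}$$

As in [1], the order and scale of the sources are chosen so that the separating solution is $\mathbf G=\mathbf I$, and this point is assumed stationary: $\mathbf R(\mathbf I)=\mathbf I$. Multiplying (1) on the right by $\mathbf H$ shows that the error $\mathbf X=\mathbf G-\mathbf I$ evolves under the map

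$$T(\mathbf X)=\mathbf X-\mu\,(\mathbf R(\mathbf I+\mathbf X)-\mathbf I)(\mathbf I+\mathbf X). \tag{3}$$

Suppose that $\mathbf R$ has a derivative $J$ at $\mathbf I$. Since $\mathbf R(\mathbf I)=\mathbf I$, the mean field $(\mathbf R(\mathbf G)-\mathbf I)\mathbf G$ has the same derivative there, and

$$T(\mathbf X)=M\mathbf X+o(\|\mathbf X\|),\qquad M=\mathrm{Id}-\mu J. \tag{4}$$

We call the separating solution *linearly stable* if every eigenvalue of $J$ has positive real part. This is the criterion of asymptotic stability adopted in [1, Appendix III]. We call it *exponentially stable* if there are constants $C$ and $0<q<1$ such that

$$\|T^n(\mathbf X)\|\le Cq^n\|\mathbf X\| \tag{5}$$

for all $n\ge0$ and all $\mathbf X$ in a fixed neighborhood of zero.

## III. STABILITY ANALYSIS

We write $f_i,g_i,f_i',g_i'$ for the $i$th components of $\mathbf f,\mathbf g$ and their derivatives, evaluated at $s_i$.

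*Theorem 1:* Suppose that

1) the sources are real, independent, and zero mean, and $\mathbf R(\mathbf I)=\mathbf I$;
2) $\mathbf f$ and $\mathbf g$ act component-wise and are differentiable at each point of the support of $\mathbf s$, and the expectations in (6)–(8) are finite;
3) $\mathbf R$ is defined near $\mathbf I$ and differentiable at $\mathbf I$, where its derivatives may be taken under the expectation.

Then the following statements are equivalent.

a) For all $i$ and all $j\ne i$,

$$E[f_i's_ig_i]+E[f_is_ig_i']>0 \tag{6}$$

$$E[f_i']E[s_jg_j]+E[f_j']E[s_ig_i]>0 \tag{7}$$

$$E[f_i']E[f_j']E[s_ig_i]E[s_jg_j]>E[g_i']E[g_j']E[s_if_i]E[s_jf_j]. \tag{8}$$

b) The separating solution is linearly stable.

c) It is exponentially stable for every sufficiently small $\mu>0$.

More precisely, it is exponentially stable for a given $\mu>0$ if and only if a) holds and $\mu<\mu_*$, where $\mu_*$ is the minimum of $2\operatorname{Re}\lambda/|\lambda|^2$ over the eigenvalues $\lambda$ of $J$.

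The proof is in the Appendix. The equivalence of a) and b) is [1, Theorem 1]. Assumption 3) is not listed there, but it is used when the Taylor remainders of [1, (87)] are averaged to give [1, (88)]. It is automatic for finite-alphabet sources. By dominated convergence, it also holds when $\mathbf f$ and $\mathbf g$ have polynomially bounded derivatives on the real line and the sources have moments of all orders.

The next two corollaries keep assumptions 1)–3) and are not used in the proof of the theorem. The first covers the other algorithm of [1] and its normalized step-size.

*Corollary 1:* Let the step-size $\mu(\mathbf G)>0$ be continuous at $\mathbf I$, as is $\eta/(1+\eta\|\mathbf R(\mathbf G)\|_p)$ for $\eta>0$. For both the II2 algorithm and the II1 algorithm

$$\mathbf G\mapsto\left(\mathbf I+\mu(\mathbf G)(\mathbf R(\mathbf G)-\mathbf I)\right)^{-1}\mathbf G$$

the separating solution is exponentially stable if and only if (6)–(8) hold and $\mu(\mathbf I)<\mu_*$.

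*Proof:* Since $\mathbf R(\mathbf I+\mathbf X)-\mathbf I=J\mathbf X+o(\|\mathbf X\|)$, both error maps satisfy (4) with $\mu=\mu(\mathbf I)$. The Appendix uses no other property of $T$. ■

*Corollary 2:* If one of (6)–(8) is strictly reversed, the separating solution is unstable in the sense of Lyapunov for every $\mu>0$.

*Proof:* By part A of the Appendix, a diagonal block of $J$ has negative trace or determinant. Hence $J$ has an eigenvalue with negative real part, and $M$ has spectral radius $\rho>1$. Choose $r\in(1,\rho)$ so that $A=M/r$ has no eigenvalue on the unit circle. Split $\mathbf X=\mathbf X_u+\mathbf X_s$ along the invariant subspaces of $A$ for the eigenvalues outside and inside that circle, and set

$$V(\mathbf X)=\sum_{n\ge1}\|A^{-n}\mathbf X_u\|-\sum_{n\ge0}\|A^n\mathbf X_s\|.$$

As a difference of seminorms, $V$ is Lipschitz and positively homogeneous. Shifting the sums gives $V(A\mathbf X)\ge V(\mathbf X)+\|\mathbf X\|$, so (4) yields $V(T(\mathbf X))\ge rV(\mathbf X)$ on a small ball about zero. Since $V$ is bounded there, every orbit starting with $V>0$ leaves the ball. Arbitrarily small nonzero points $\mathbf X=\mathbf X_u$ have $V>0$. ■

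## IV. LIMITS OF THE STATEMENT

Theorem 1 reads [1, Theorem 1] with the notion of stability and the regularity used in its original proof. Without either convention, the statement is false.

### A. The Case of Equality

Theorem 1 and Corollary 2 decide asymptotic stability in the sense of Lyapunov, except when an equality occurs in (6)–(8) and no inequality is reversed. In that case the moments in (6)–(8) do not suffice.

Let $\mathbf s$ be uniform on $\{-1,1\}^N$, and take in every component

$$g(y)=\operatorname{sign}y,\qquad f(y)=\operatorname{sign}y+c\,(y-\operatorname{sign}y)^3,\qquad c=\pm1.$$

Assumptions 1)–3) hold. The moments in (6)–(8) do not depend on $c$, and each condition reads $0>0$. For small $\mathbf X$, put $\mathbf u=\mathbf X\mathbf s$. Then $[\mathbf R(\mathbf I+\mathbf X)-\mathbf I]_{ij}=cE[u_i^3s_j]$, so in the Frobenius norm

$$\|T(\mathbf X)\|^2=\|\mathbf X\|^2-2c\mu\sum_iE[u_i^4]+O(\|\mathbf X\|^5).$$

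The sum is at least $(\sum_iE[u_i^2])^2/N=\|\mathbf X\|^4/N$. Thus the separating solution is unstable for $c=-1$. For $c=1$ it is asymptotically stable, although all three conditions fail.

### B. Differentiation Under the Expectation

Let the sources be independent and identically distributed on the integers, symmetric, and of unit variance, with $p_k=P(s_1=k)>0$ for every $k$. Take $f(y)=y$. Let $g$ be smooth, odd, nonnegative on $[0,\infty)$, and equal to $k$ near each integer $k$, with $g(k+\tfrac12)=1/p_k$ for $k\ge1$.

Assumptions 1) and 2) hold, and (6)–(8) read $1>0$, $2>0$, and $1>0$. At $\mathbf G=(1+\frac1{2k})\mathbf I$, however, the event $s_1=k$ alone gives $R_{11}>k$. Arbitrarily near separation, the first step of (1) is therefore undefined or arbitrarily large. Hence assumption 3) cannot simply be deleted.

## V. RELATION WITH EXISTING PROOFS

### A. The Block Structure

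The closest argument is [1, Appendix III], and the diagonal blocks obtained below are the same. The reduction to pairs of sources through independence and zero means is older. It appears in [3] and [4], and related analyses by estimating functions are given in [5] and [6]. The test by trace and determinant is the Routh–Hurwitz criterion of order two.

The simplification lies in deriving the structure from the single rule (10). This removes the two Taylor expansions, their product, and the case-by-case evaluation of sums in [1, (86)–(90)]. In particular, the terms coupling scale errors to crosstalk are never computed. These terms vanish for linear $\mathbf g$, and they are what makes the general Jacobian block triangular rather than block diagonal.

### B. The Passage to the Recursion

In [1] this step is left to the cited theory of the ODE method. Moustakides *et al.* [7] linearize directly in discrete time, for two possibly dependent sources with a symmetric joint density. Forré [8, Theorem 7.20] treats the discrete mean dynamics for linear $\mathbf g$. He proves stability under the strict inequalities and, using the unstable-manifold theorem, instability under a strict reversal. Corollary 2 follows his formulation, and its proof uses a standard function of Chetaev type.

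Part B of the Appendix is the classical linearization principle, whose sufficiency half is known as Ostrowski's theorem [9, Sec. 10.1]. Proving it through a fixed iterate is also a known device (see [10] for semigroups). We include the argument so that no part of the work rests on a citation.

## VI. CONCLUSION

Under assumptions 1)–3), the stability conditions of [1] follow from an inclusion of index sets, a $2\times2$ matrix, and the chain rule. They characterize local exponential convergence of both averaged iterative inversion algorithms for small constant or normalized step-sizes. We have not treated single-sample stochastic updates or the asymptotic reduction of convolutive mixtures to instantaneous ones in [1, Sec. VI].

## APPENDIX
## PROOF OF THEOREM 1

### A. Equivalence of a) and b)

The coefficient $G_{ij}$ enters $\mathbf G\mathbf s$ only in component $i$, where it multiplies $s_j$. By assumption 3), the entries of $J$ are therefore

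$$J_{kl,ij}=\frac{\partial R_{kl}}{\partial G_{ij}}(\mathbf I)=E\!\left[s_j\,\frac{\partial(f_kg_l)}{\partial s_i}\right]. \tag{9}$$

The product $f_kg_l$ involves only $s_k$ and $s_l$. If $i\notin\{k,l\}$, its derivative in (9) is zero. If $j\notin\{k,l\}$, averaging first over the independent, zero-mean variable $s_j$ gives zero. Hence

$$J_{kl,ij}=0\quad\text{unless}\quad\{i,j\}\subseteq\{k,l\}. \tag{10}$$

Group the positions $(i,j)$ by the set $\{i,j\}$, and list the singletons first. By (10), $J$ is block triangular, so its eigenvalues are those of its diagonal blocks.

The block of $\{i\}$ is the number $E[s_i(f_ig_i)']$, which is the left side of (6). For $i\ne j$, (9) and independence give the block of $\{i,j\}$ as

$$\begin{pmatrix}E[f_i']E[s_jg_j]&E[g_j']E[s_if_i]\\ E[g_i']E[s_jf_j]&E[f_j']E[s_ig_i]\end{pmatrix}. \tag{11}$$

Its two eigenvalues are real or complex conjugate. In either case, both have positive real part exactly when their sum and product are positive. These are the trace and determinant of (11), whose positivity is (7) and (8).

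### B. Equivalence of b) and c)

By (4) and the chain rule, for each fixed $n$,

$$T^n(\mathbf X)=M^n\mathbf X+o(\|\mathbf X\|). \tag{12}$$

If (5) holds, letting $\mathbf X\to\mathbf 0$ along each direction gives $\|M^n\|\le Cq^n$, so $M^n\to0$.

Conversely, suppose that $M^n\to0$, and fix $m$ with $\|M^m\|<1/2$. By (12), there are a constant $C$ and a ball about zero on which $\|T^m(\mathbf X)\|\le\|\mathbf X\|/2$ and $\|T^r(\mathbf X)\|\le C\|\mathbf X\|$ for $0\le r<m$. Iterating gives $\|T^n(\mathbf X)\|\le C2^{-\lfloor n/m\rfloor}\|\mathbf X\|$ on that ball, which is a bound of the form (5).

Exponential stability is thus equivalent to $M^n\to0$, that is, to $|1-\mu\lambda|<1$ for every eigenvalue $\lambda$ of $J$. After squaring, this reads

$$\mu|\lambda|^2<2\operatorname{Re}\lambda.$$

It holds for all the eigenvalues exactly when b) holds and $\mu<\mu_*$. This proves the equivalence of b) and c), and the last assertion of the theorem. ■
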